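\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\Cpc}{\overline{\mathbb{C}}_+}
\newcommand{\Hred}{\widetilde{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\title{Stable Structured Realization and the Spread of the Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

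\begin{document}
\maketitle

\begin{abstract}
We determine, up to a logarithmic factor, how many poles in a bounded frequency range a stable structured realization with state delays can capture. Fix the number of delays, let $\tau_1$ be the shortest and $\kappa\tau_1$ the longest, and let $n\ge C\kappa$. Consider stable, strictly proper scalar systems whose poles lie in a disc of radius $O(\kappa^{-3/2}/\tau_1)$ about the origin. Each such system of degree at most $c\,n^{3/2}\kappa^{1/2}$ has an exponentially stable retarded interpolant of order $n$ with relative $\mathcal H_\infty$ error $O(\e^{-cn/\sqrt\kappa})$. From degree $C n^{3/2}\kappa^{1/2}\log n$ on, the worst-case relative error is at least $1/3$. If two delays may be chosen freely, every stable, strictly proper scalar system of degree $N$ is interpolated and approximated arbitrarily well by stable retarded realizations of order $O(\sqrt N)$, which is optimal for almost every system. If only a common scale of the delays is free, the least order is $N^{2/3+o(1)}$ for every such system.
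\end{abstract}

\noindent{\bf AMS(MOS) subject classification:} 93B15, 30E05, 93C43, 34K20

\section{Introduction}

A reduced model is meant to stand in for a large dynamical system in simulation and control, so it has to be small, accurate, and stable. When only the frequency response is accessible, the Loewner framework \cite{MayA07} builds a rational model directly from samples. Such a model has at most as many poles as states, and the Hankel singular values of the original system bound its error from below \cite{Ant05}.

Structured models are not bound by this count. Schulze, Unger, Beattie, and Gugercin \cite{SchUBG18} construct interpolants of the form $\boldsymbol c^T(\sum_{k=1}^K h_k(s)A_k)^{-1}\boldsymbol b$ with prescribed functions $h_k$ and $n\times n$ matrices $A_k$. They observe that the Loewner conditions leave $(K-2)n^2$ entries undetermined, and they use these to match $Kn$ samples. Their method does not guarantee stability. In one of their experiments the model is unstable, and discarding its unstable part would destroy the structure. This raises the question of how much of the surplus a \emph{stable} model can use.

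\begin{example}\label{ex:resonances}
A lightly damped structure with distinct resonance frequencies $\omega_1,\dots,\omega_N\in(-\Omega,\Omega)$, placed symmetrically about $0$, may have the response
\begin{equation}\label{eq:resonances}
H_\delta(s)=\sum_{j=1}^N\frac{\delta}{s+\delta-\imath\omega_j}.
\end{equation}
As $\delta\to0$, the $\mathcal H_\infty$ norm tends to $1$ and all $N$ Hankel singular values tend to $1/2$. No rational model of lower order is accurate. A model with state delays has infinitely many poles and about $n^2$ free parameters per delay, so one may hope that $n\approx\sqrt N$ suffices. The difficulty is to place $N$ poles while keeping all the others in the left half-plane.
\end{example}

We answer the question for scalar systems and structures with state delays. The answer depends on the \emph{spread} $\kappa$, the ratio of the longest delay to the shortest delay $\tau_1$. Fix the number of delays, and let $n\ge C\kappa$ and $\tau_1\Omega=O(\kappa^{-3/2})$. We construct stable interpolants of order $n$, with relative error $O(\e^{-cn/\sqrt\kappa})$, for all stable, strictly proper systems with up to
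\[
c\,n^{3/2}\kappa^{1/2}
\]
poles, all in $|s|\le\Omega$ (Theorem~\ref{thm:existence}). This number is optimal up to a factor $O(\log n)$, whatever the intermediate delays are (Theorem~\ref{thm:converse}). Thus no fixed set of delays lets a stable model use its quadratically many parameters for this task. Two sufficiently short delays with $\kappa$ proportional to $n$ do (Theorem~\ref{thm:two}). In particular, $M$ samples in the open right half-plane have a stable two-delay interpolant of order $O(\sqrt M)$ whose norm is as close as desired to the least possible (Corollary~\ref{cor:pick}).

Section~\ref{sec:setting} fixes the terminology and discusses earlier work. Section~\ref{sec:main} contains the construction and the lower bounds, and Section~\ref{sec:examples} illustrates them.

\section{Problem Setting}\label{sec:setting}

Given delays $0<\tau_1<\dots<\tau_d$ with spread $\kappa=\tau_d/\tau_1$, a \emph{realization of order $n$} is a retarded system
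\begin{equation}\label{eq:model}
\dot{\boldsymbol x}(t)=A_0\boldsymbol x(t)+\sum_{k=1}^dA_k\boldsymbol x(t-\tau_k)+\boldsymbol bu(t),\qquad y(t)=\boldsymbol c^T\boldsymbol x(t),
\end{equation}
with $A_k\in\R^{n\times n}$ and $\boldsymbol b,\boldsymbol c\in\R^n$. Its transfer function is
\[
\Hred(s)=\boldsymbol c^T\mathcal K(s)^{-1}\boldsymbol b,\qquad \mathcal K(s)=sI-A_0-\sum_{k=1}^d\e^{-\tau_ks}A_k ,
\]
an affine structure in the sense of \cite{SchUBG18} with $K=d+2$. We write $\Cp$ for the open right half-plane and $\|\cdot\|_\infty$ for the supremum over $\Cp$. The realization is \emph{stable} if $\det\mathcal K$ has no zero in $\Cpc$. This is equivalent to exponential stability, and it persists under small changes of the matrices and the delays \cite{HalV93}. The order can always be increased by adding decoupled stable states.

Let $\mathcal R(N,\Omega)$ be the set of real, strictly proper rational functions of degree at most $N$ whose poles satisfy $\Re s<0$ and $|s|\le\Omega$. Let $\mathcal R(N)$ be the union over all $\Omega$. An \emph{interpolation set} $\Sigma$ is a finite multiset in $\Cpc$ that is closed under conjugation. We say that $\Hred$ interpolates $H$ on $\Sigma$ if $\Hred-H$ vanishes there with the given multiplicities, so derivative data are included. Our goal is a stable realization of least order that interpolates a given $H\in\mathcal R(N,\Omega)$ and is close to it in $\|\cdot\|_\infty$. No access to the internal dynamics is needed, since the Loewner framework recovers $H$ from $2N$ samples. Table~\ref{tab:orders} summarizes the outcome when the delays can be tuned.

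\begin{table}[ht]
\centering
\caption{Least order, up to constant factors, of stable realizations that approximate a stable system of degree $N$ arbitrarily well}\label{tab:orders}
\begin{tabular}{lll}
\toprule
delays & order & holds for\\\midrule
none & $N$ & every system\\
one, or fixed rational ratios & $N^{2/3}$ & every system\\
any fixed ratios & between $N^{2/3}(\log N)^{-1/3}$ and $N^{2/3}$ & every system\\
two, both free & at most $N^{1/2}$ & every system\\
any fixed number, all free & at least $N^{1/2}$ & almost every system\\\bottomrule
\end{tabular}
\end{table}

Structured interpolants are obtained by projection in \cite{BeaG09} and from data in \cite{PonPS15,SchU16,SchUBG18,GosGW23}. In these constructions the guaranteed number of matched samples is linear in $n$. The method of \cite{GoyPB23} instead spends the surplus on lowering the order, through a relaxation of rank minimization. Stability can be restored or guaranteed for rational approximants \cite{GosA16,TalP26}. We know of no earlier construction that gives stable realizations \eqref{eq:model} of order $o(N)$, with a fixed number of delays and an $\mathcal H_\infty$ error bound, for arbitrary stable systems of degree $N$.

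The closest results on characteristic roots come from partial pole placement. The P\'olya--Szeg\H o bound \cite[Part Three, Problem 206.2]{PolS98} allows about $n^{d+1}/(d+1)!$ roots in a small disc and takes no account of stability. A real root of maximal multiplicity is the rightmost root for scalar retarded equations of any order with one delay \cite{MazBN21}, and for scalar first-order equations with two delays \cite{FueMBCN22}. The entire function that appears in \cite{MazBN21} is the starting point of our construction.

We use standard facts on bounded analytic functions \cite{Gar07} and on functions of exponential type \cite{Boa54}. The letters $c,C$ denote positive constants that may change from line to line.

\section{Stable Interpolatory Realizations}\label{sec:main}

We multiply the numerator and denominator of $H$ by an entire function without zeros in $\Cpc$. Up to an additive constant, both become Laplace transforms of polynomials on an interval. We then replace these polynomials by splines whose knots are sums of delays. The knots have to cluster at the ends of the interval, as is familiar from polynomial approximation (cf.\ \cite{PlaTK11}), and the spread decides how much clustering is available.

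In Sections~\ref{sec:multiplier}--\ref{sec:prescribed} we scale time so that $\tau_1=1$. We fix $\beta\ge1$, assume $0<\Omega\le\beta\kappa^{-3/2}$, take an integer $r\ge\max\{\kappa,\beta^2,4\}$, and set
\begin{equation}\label{eq:parameters}
m=\kappa r,\qquad J=\lceil r\sqrt m\,\rceil,\qquad \rho=r/\sqrt\kappa,\qquad R=4J/m .
\end{equation}
Then
\[
\sqrt r\le\rho\le r,\qquad m\le J\le r^2,\qquad m\Omega\le\beta\rho\le J,\qquad R\ge4 .
\]
In particular, any fixed power of $r$, $m$, or $J$ is at most $\e^{C\rho}$. Constants in these three subsections depend only on $\beta$. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $[0,m]$, and $\widehat f(s)=\int_0^mf(t)\e^{-st}\dd t$.

\subsection{A Stable Multiplier}\label{sec:multiplier}

Define
\[
\psi(t)=\frac{t^{J-1}}{(J-1)!}\Big(1-\frac tm\Big)^J,\qquad \Psi=\widehat\psi .
\]
All derivatives of $\psi$ of order less than $J$ vanish at $0$ and $m$, except that $\psi^{(J-1)}(0)=1$. For a polynomial $a(s)=\sum_{k=0}^Ja_ks^{J-k}$, integration by parts therefore gives
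\begin{equation}\label{eq:parts}
a\Psi=a_0+\widehat{f_a},\qquad f_a=\sum_{k=0}^Ja_k\psi^{(J-k)},\qquad \deg f_a<2J .
\end{equation}
That $\Psi$ has no zeros in $\Cpc$ is due to \cite{MazBN21}. We include a proof because we also need a lower bound.

\begin{lemma}\label{lem:multiplier}
The function $\Psi$ has no zero in $\Cpc$. For $\omega\in\R$ and $0\le k\le J$,
\[
|\Psi(\imath\omega)|\ge\tfrac13\max\{|\omega|,R\}^{-J},\qquad \|\psi^{(J-k)}\|_2\le2J^2(m/J)^k .
\]
\end{lemma}

\begin{proof}
Let $\Phi(z)=\int_{-1}^1(1-\xi^2)^{J-1}\e^{-z\xi}\dd\xi$, which solves $z\Phi''+2J\Phi'=z\Phi$. With $z=ms/2$, the function $\Psi(s)$ is a positive multiple of $\e^{-z}(\Phi(z)+\Phi'(z))$. For $z\neq0$, the function $y(x)=\Phi(zx)$ satisfies $(x^{2J}y')'=z^2x^{2J}y$, whence
\[
\Phi'(z)\overline{\Phi(z)}=\frac1z\int_0^1x^{2J}|y'|^2\dd x+z\int_0^1x^{2J}|y|^2\dd x .
\]
The right side has nonnegative real part if $\Re z\ge0$. So $\Phi'(z)=-\Phi(z)$ would force $\Phi(z)=\Phi'(z)=0$, which the differential equation excludes. Also $\Psi(0)>0$.

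For $x=m\omega/2>0$, the function $\eta(x)=\Phi(\imath x)$ is real and solves $\eta''+(2J/x)\eta'+\eta=0$. Thus $\eta^2+\eta'^2$ decreases, and so does $|\Psi(\imath\omega)|$. Put $(y_1,y_2)=c_0x^J(\eta,-\eta')$, with $c_0$ chosen so that $y_1^2+y_2^2=|\omega^J\Psi(\imath\omega)|^2$. Then $y_1'=(J/x)y_1-y_2$ and $y_2'=y_1-(J/x)y_2$, so
\[
Y=y_1^2+y_2^2-\frac{2J}{x}y_1y_2\qquad\text{satisfies}\qquad Y'=\frac{2J}{x^2}y_1y_2 .
\]
For $x\ge2J$, that is, for $\omega\ge R$, we have $\frac12\le Y/(y_1^2+y_2^2)\le\frac32$ and hence $|Y'|\le2JY/x^2$. By \eqref{eq:parts}, $Y\to1$ as $x\to\infty$. Therefore $Y\ge1/\e$ and $y_1^2+y_2^2\ge 2/(3\e)>1/9$. Together with monotonicity, this gives the first estimate.

Since $1+\widehat{\psi^{(J)}}=s^J\Psi$, we have $\int_0^m\psi^{(J)}f=-f(0)$ for polynomials $f$ of degree less than $J$. Taking $f=\psi^{(J)}$ gives $\|\psi^{(J)}\|_2^2=J^2/m$. This settles $k=0$ and shows $|\omega^J\Psi(\imath\omega)|\le1+J$. Moreover, $|\Psi(\imath\omega)|\le\Psi(0)=m^JJ!/(2J)!\le(m/J)^J$. Hence
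\[
|\omega^{J-k}\Psi(\imath\omega)|\le2J\max\{|\omega|,J/m\}^{-k},
\]
and Plancherel's theorem gives the second estimate for $k\ge1$.
\end{proof}

\subsection{Interpolation by Splines}\label{sec:splines}

Divide $[0,m]$ into the blocks $[l\kappa,(l+1)\kappa]$, $0\le l<r$. Put $l^*=\min\{l,r-1-l\}$ and $B=\lceil\sqrt\kappa\,\rceil$. Let $g_l$ be the largest power of two not exceeding $\sqrt{l^*}$, with $g_l=1$ if $l^*=0$. The knots are $m$ and the points
\begin{equation}\label{eq:knots}
l\kappa+iB+k,\qquad i,k\in\{0,\dots,B-1\},\quad g_l\mid k,\quad iB+k<\kappa .
\end{equation}
Each cell between consecutive knots in block $l$ has length at most $g_l$. We call it \emph{outer} if $l^*=0$ and \emph{inner} otherwise.

For a parameter $\alpha\ge1$, let $\mathcal S$ be the space of real functions $\phi$ on $[0,m]$ such that $\e^t\phi(t)$ is a polynomial of degree less than $\ell_1=\lceil\alpha\rho\rceil$ on each inner cell, and of degree less than $\ell_2=\lceil\alpha r\rceil$ on each outer cell. No continuity is required. Until $\alpha$ is fixed, constants do not depend on it.

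\begin{lemma}\label{lem:resolution}
Let $Z$ be a multiset of at most $15J$ points in $|s|\le\Omega$ that is closed under conjugation. Let $\mathcal X$ be the real solution space of $\prod_{\zeta\in Z}(\dd/\dd t+\zeta)f=0$. If $\alpha\ge C$, then
\[
\dist_{L^2}(f,\mathcal S)\le\e^{C\rho}2^{-\alpha\rho}\|f\|_2\qquad\text{for all }f\in\mathcal X .
\]
\end{lemma}

\begin{proof}
Let $f\ne0$, and let $M(h)$ be the maximum of $|f|$ on $|t-m/2|\le h$. We first recall a growth estimate of Tijdeman \cite{Tij71}. Enumerate $Z$ as $\zeta_1,\zeta_2,\dots$ and put $f_k=\prod_{j\le k}(\dd/\dd t+\zeta_j)f$. Newton's interpolation formula gives
\[
f(m/2+t)=\sum_{k<|Z|}f_k(m/2)E_k(t),
\]
where $E_k(t)$ is the divided difference of $\zeta\mapsto\e^{\zeta t}$ at $-\zeta_1,\dots,-\zeta_{k+1}$. We have $|E_k(t)|\le|t|^k\e^{\Omega|t|}/k!$, and Cauchy's estimates give $|f_k(m/2)|\le k!\,m^{-k}\e^{m\Omega}M(m)$. Hence $M(6m)\le\e^{CJ}M(m)$.

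Let $M_y$ be the maximum of $|f|$ on the filled ellipse $|t|+|m-t|\le m\cosh y$. By the three lines theorem, $\log M_y$ is convex in $y$. Since $M_2\ge M(m)$ and $M_3\le M(6m)$,
\begin{equation}\label{eq:ellipse}
M_y\le\e^{CJy}M_0\qquad\text{for }0\le y\le2 .
\end{equation}
Consider a disc of radius $h$ about $t_0\in[0,m]$, and put $t_*=\min\{t_0,m-t_0\}$. On this disc $|t|+|m-t|\le m+\min\{2h,h^2/t_*\}$. So it lies in an ellipse with
\begin{equation}\label{eq:disc}
y^2\le\frac2m\min\{2h,h^2/t_*\}.
\end{equation}
The choice $h=m/J^2$ gives $|f'|\le CJ^2M_0/m$ on $[0,m]$, and consequently $M_0\le CJ\|f\|_2$.

Now let $t_0$ be the midpoint of a cell in block $l$, and take $h=g_l\le\rho$. For an inner cell, $h^2/t_*\le1/\kappa$, so \eqref{eq:disc} gives $Jy\le C\rho$. For an outer cell, $h=1$ and $Jy\le Cr$. The cell lies within distance $h/2$ of $t_0$. Truncating the Taylor series of $\e^{t-t_0}f(t)$ and using \eqref{eq:ellipse}, we obtain an element of $\mathcal S$ whose error is at most $(\e^C2^{-\alpha})^\rho M_0$ on inner cells and $(\e^C2^{-\alpha})^rM_0$ on outer cells. Since $r\ge\rho$, the lemma follows.
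\end{proof}

Near the origin $\chi\Psi$ can be extremely small, where $\chi$ is the denominator of $H$. A small absolute error is therefore not enough for stability. Matching additional moments makes the \emph{relative} error small.

\begin{lemma}\label{lem:relative}
Let $\chi$ be a real monic polynomial of degree $J$ and $\Sigma$ an interpolation set of at most $2J$ points. Suppose that $\Sigma$ and the roots of $\chi$ lie in $|s|\le\Omega$, and let $\alpha\ge C$. For every real polynomial $f$ of degree less than $2J$ there is $\phi\in\mathcal S$ such that
\[
\varepsilon=(\widehat\phi-\widehat f\,)/(\chi\Psi)
\]
is analytic on $\Cpc$, vanishes on $\Sigma$, tends to $0$ at infinity in $\Cpc$, and satisfies
\[
|\varepsilon(\imath\omega)|\le\e^{C\rho}2^{-\alpha\rho}\min\{1,|\omega|\}\,\|f\|_2 .
\]
Moreover, the transforms of the elements of $\mathcal S$ attain all conjugate-symmetric data on $\Sigma$.
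\end{lemma}

\begin{proof}
Let $Z$ consist of the roots of $\chi$, the points of $\Sigma$, and $12J$ further copies of $0$. Define $\mathcal X$ as in Lemma~\ref{lem:resolution}, so that $f\in\mathcal X$. Let $\delta_0\le1/2$ be the factor in that lemma, and let $\Pi_{\mathcal S}$ and $\Pi_{\mathcal X}$ be the orthogonal projections in $L^2(0,m)$. On $\mathcal X$, the operator $T=\Pi_{\mathcal X}\Pi_{\mathcal S}$ satisfies $\|I-T\|\le\delta_0$. Hence $\Pi_{\mathcal X}\mathcal S=\mathcal X$. This proves the last assertion, because the data on $\Sigma$ are integrals against linearly independent functions $t^j\e^{-\sigma t}$ from the complexification of $\mathcal X$. Set
\begin{equation}\label{eq:projection}
\phi=\Pi_{\mathcal S}T^{-1}f,\qquad v=\phi-f .
\end{equation}
Then $v\perp\mathcal X$, so $\widehat v$ vanishes on $Z$. Also $\|v\|_2\le\|\phi-T^{-1}f\|_2\le2\delta_0\|f\|_2$. The qualitative claims follow from Lemma~\ref{lem:multiplier} and from $\chi\Psi\to1$ at infinity.

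For $|\omega|\ge R$ we have $|\chi\Psi|(\imath\omega)\ge\frac13(1-\Omega/R)^J\ge\frac13\e^{-m\Omega}$, so $|\varepsilon(\imath\omega)|\le3\e^{\beta\rho}\|v\|_1$. For $|\omega|\le R$, apply the maximum principle to the entire function $\widehat v/(s^{12J}\chi)$ on $|s|\le4R$. On the boundary, $|\widehat v|\le\e^{16J}\|v\|_1$ and $|\chi|\ge R^J$. Since $4^{12}>\e^{16}$,
\[
\Big|\frac{\widehat v(\imath\omega)}{\chi(\imath\omega)}\Big|\le\frac{\e^{16J}\|v\|_1}{R^J}\Big(\frac{|\omega|}{4R}\Big)^{12J}\le\frac{\|v\|_1}{R^J}\,\frac{|\omega|}{R}.
\]
Lemma~\ref{lem:multiplier} gives $|\varepsilon(\imath\omega)|\le3\|v\|_1|\omega|/R$. Finally, $\|v\|_1\le\sqrt m\,\|v\|_2$.
\end{proof}

\subsection{Structured Realization for Prescribed Delays}\label{sec:prescribed}

We realize the transforms of splines with $O(r)$ states by writing each term as a product of two factors from short lists. The device goes back to Paterson and Stockmeyer \cite{PatS73}, and it is used for determinantal representations in \cite{BorDDHP17}. Consider formal monomials in three symbols, which stand for
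\[
z=(s+1)^{-1},\qquad w_1=\e^{-s},\qquad w_2=\e^{-\kappa s}.
\]
A finite set of monomials is a \emph{tree} if it contains $1$ and every other element is a symbol times another element, its parent.

\begin{lemma}\label{lem:trees}
There are trees $U$ and $V$ with $|U|+|V|\le C\alpha r$ such that, for every $\phi\in\mathcal S$, the transform $\widehat\phi$ is a real linear combination of the products $z\mu\mu'$ with $\mu\in U$ and $\mu'\in V$.
\end{lemma}

\begin{proof}
Integration by parts writes $\widehat\phi$ as a combination of terms $z^{j+1}\e^{-ts}$. Here $t$ is a knot and $j<\ell_1$, or $t$ is an endpoint of an outer cell and $j<\ell_2$. With all exponents nonnegative integers, put
\begin{align*}
U={}&\{w_1^k:k\le B^2\}\cup\{w_1^{iB}z^j:i<B,\ j<\ell_1\},\\
V={}&\{w_2^lw_1^k:l<r,\ k<B,\ g_l\mid k\}\cup\{w_2^lw_1^k:1\le l<r,\ k<B,\ g_l\ne g_{l-1}\}\\
&\cup\{w_2^lz^j:l\in\{0,1,r-1,r\},\ j<\ell_2\}.
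\end{align*}
By \eqref{eq:knots}, all required terms are products of the stated form. Clearly $U$ is a tree, and $V$ contains $w_2^l$ for all $l\le r$. For $k\ge1$, a parent of $w_2^lw_1^k\in V$ is $w_2^{l-1}w_1^k$ if $l\ge1$ and $g_l=g_{l-1}$, and $w_2^lw_1^{k-1}$ otherwise. So $V$ is a tree as well.

We have $B\le2\sqrt r$, $B\rho\le2r$, and $\sum_l1/g_l\le C\sqrt r$. Moreover, $g_l$ changes at most $C\log r$ times. These bounds give the size estimate.
\end{proof}

\begin{theorem}[Stable structured realization]\label{thm:existence}
For every $\beta\ge1$ there are $c,C>0$ with the following property. Let delays with spread $\kappa$ be given, and suppose that
\[
n\ge C\kappa,\qquad 0<\kappa^{3/2}\tau_1\Omega\le\beta,\qquad N\le c\,n^{3/2}\kappa^{1/2}.
\]
Let $H\in\mathcal R(N,\Omega)$, and let $\Sigma$ be an interpolation set of at most $2N$ points in $|s|\le\Omega$. Then there is a stable realization of order $n$, using only the delays $\tau_1$ and $\tau_d$, that interpolates $H$ on $\Sigma$ and satisfies
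\[
\|H-\Hred\|_\infty\le\tau_1\Omega\,\e^{-cn/\sqrt\kappa}\,\|H\|_\infty .
\]
\end{theorem}

\begin{proof}
Normalize $\tau_1=1$ and $\|H\|_\infty=1$. For $N\le J$ we construct a realization of order at most $C_1r$ with error at most $\Omega\e^{-\rho}$. The theorem then follows with $r=\lfloor n/C_1\rfloor$.

\emph{The transfer function.} After inserting common factors $s+\Omega$, write $H=\nu/\chi$ with $\chi$ monic of degree $J$. The maximum principle gives $|\nu(s)|\le|\chi(s)|$ in the right half-plane and $|\nu(s)|\le|\chi(-s)|$ in the left. So both $a=\chi$ and $a=\nu$ satisfy $|a(s)|\le(|s|+\Omega)^J$. Cauchy's estimate on $|s|=J\Omega/\theta$ yields
\[
|a_k|\le\e^\theta(J\Omega/\theta)^k\qquad\text{for all }\theta>0 .
\]
Take $\theta=\beta\rho\ge m\Omega$. Lemma~\ref{lem:multiplier} and $\nu_0=0$ give
\[
\|f_\chi\|_2\le\e^{C\rho},\qquad\|f_\nu\|_2\le\e^{C\rho}\Omega .
\]
Next take $\theta=1$. For $|s|\ge2J\Omega$ we get $|\nu(s)/s^J|\le2\e J\Omega/|s|$, while $|\chi(s)/s^J|\ge1/2$. Hence $|\omega H(\imath\omega)|\le11J\Omega$ for all real $\omega$.

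Apply Lemma~\ref{lem:relative} to $f_\chi$ and $f_\nu$. With $\delta_1=\e^{C\rho}2^{-\alpha\rho}$, we obtain splines $\phi_\chi,\phi_\nu$ whose relative errors satisfy $|\varepsilon_\chi(\imath\omega)|\le\delta_1\min\{1,|\omega|\}$ and $|\varepsilon_\nu(\imath\omega)|\le\delta_1\Omega$. Fix $\alpha$, depending only on $\beta$, so large that $48J\delta_1\le\e^{-\rho}$. By \eqref{eq:parts},
\[
1+\widehat{\phi_\chi}=\chi\Psi\,(1+\varepsilon_\chi).
\]
This function has no zero in $\Cpc$ and tends to $1$ at infinity, so it is bounded away from zero there. The quotient $G=\widehat{\phi_\nu}/(1+\widehat{\phi_\chi})$ satisfies
\[
G-H=\frac{\varepsilon_\nu-H\varepsilon_\chi}{1+\varepsilon_\chi}.
\]
It interpolates $H$ on $\Sigma$, and $\|G-H\|_\infty\le2\delta_1(1+11J)\Omega\le\frac12\Omega\e^{-\rho}$.

\emph{Passing to retarded type.} Expand $\widehat{\phi_\chi}$ and $\widehat{\phi_\nu}$ as in Lemma~\ref{lem:trees}, and replace each $w_i$ by $w_i/(1+\epsilon s)$. Because of the factor $z$, each product $z\mu\mu'$ converges uniformly on $\Cpc$ as $\epsilon\to0$. Its derivatives on $\Sigma$ converge as well. By Lemma~\ref{lem:relative}, the linear map from the coefficients to the data on $\Sigma$ is onto for $\epsilon=0$. A real correction of the coefficients that tends to $0$ with $\epsilon$ therefore restores the data on $\Sigma$ exactly. Call the resulting functions $F_\chi$ and $F_\nu$. For small $\epsilon>0$, the function $1+F_\chi$ has no zero in $\Cpc$, and
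\[
\Hred=F_\nu/(1+F_\chi)
\]
interpolates $H$ on $\Sigma$ with error at most $\Omega\e^{-\rho}$.

\emph{The state equations.} Multiplication of a signal $v$ by a symbol is now carried out by one scalar equation:
\[
\dot x=-x+v,\qquad \epsilon\dot x=-x+v(t-1),\qquad\text{or}\qquad\epsilon\dot x=-x+v(t-\kappa).
\]
Starting from an input $u_0$, form $\xi=zu_0$ and then the signals $\mu\xi$, $\mu\in U$. This takes $|U|$ states. For $a\in\{\chi,\nu\}$ we have $F_au_0=\sum_{\mu'\in V}\mu'v_{\mu'}$, where each $v_{\mu'}$ is a linear combination of these states. Evaluate this sum from the leaves of $V$ by
\[
y_{\mu'}=v_{\mu'}+\sum_{\mu''\text{ child of }\mu'}(\mu''/\mu')\,y_{\mu''},\qquad F_au_0=y_1 .
\]
This takes one state per edge of $V$.

The resulting system has the form \eqref{eq:model} and order $|U|+2|V|-2\le C_1r$. In a suitable ordering, its matrix $\mathcal K(s)$ is triangular with diagonal entries $s+1$ and $s+1/\epsilon$. The feedback $u_0=u-F_\chi u_0$ is a rank-one change of $A_0$, and it multiplies the determinant by $1+F_\chi$. The closed loop is therefore stable, and its output $F_\nu u_0$ equals $\Hred u$.
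\end{proof}

\subsection{An Algorithm for Stable Structured Realization}

The proof gives the following procedure.
\begin{enumerate}
\item Recover $H=\nu/\chi$ from the samples by the Loewner framework.
\item Choose $r$ with $J\ge N$ in \eqref{eq:parameters}, pad $\chi$ to degree $J$, and form $f_\chi$ and $f_\nu$ by \eqref{eq:parts}.
\item Compute $\phi_\chi$ and $\phi_\nu$ from \eqref{eq:projection}. This is one positive definite linear system of size at most $15J$ with two right-hand sides.
\item Choose a small $\epsilon$, correct the data on $\Sigma$ by a second linear solve, and read off the matrices from the trees $U$ and $V$.
\end{enumerate}
A system with several inputs and outputs can be treated entry by entry, which multiplies the order by the number of entries.

\subsection{The Limit Imposed by Stability}\label{sec:limit}

We now show that a quasipolynomial without zeros in $\Cp$ cannot have many zeros near the origin. The notation \eqref{eq:parameters} is no longer in force.

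\begin{theorem}[Root count]\label{thm:count}
Let $m\ge n\ge1$, let $\Gamma\subset\{0\}\cup[1,m]$ be finite, and let
\[
q(s)=\sum_{\gamma\in\Gamma}Q_\gamma(s)\e^{-\gamma s},\qquad\deg Q_\gamma\le n,\quad Q_0\ne0,
\]
have no zero in $\Cp$. Suppose that $P\ge1$ satisfies $\dist(\gamma P,2\pi\mathbb Z)\le1/500$ for all $\gamma\in\Gamma$, and put $L=1+\log P$. Then the number $N$ of zeros of $q$ in $|s|\le\Omega$, counted with multiplicity, satisfies
\[
N\le C\big(n\sqrt{mL}+nL+m\Omega+m\log(2m/n)\big)
\]
with an absolute constant $C$.
\end{theorem}

\begin{proof}
Write $s=\sigma+\imath\omega$. We show that $Q_0$ dominates $q$ on most horizontal rays, deduce an upper bound for $q$ on a half-plane, and apply Harnack's inequality.

\emph{Step 1: the logarithmic derivative.} Let $\lambda_1,\dots,\lambda_N$ be the zeros in question. We claim that
\begin{equation}\label{eq:logder}
\Re\frac{q'(s)}{q(s)}\ge-\frac m2+\sum_{j=1}^N\Re\frac1{s-\lambda_j}\ge-\frac m2\qquad\text{in }\Cp .
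\end{equation}
Put $f=q/\prod_j(s-\lambda_j)$ and fix $x>0$. The function $f(x+s)/(1+s)^n$ is bounded and zero-free on $\Cpc$, is analytic across the imaginary axis, and decays at most polynomially along the real axis. Hence it is outer. The function $\e^{-ms}\overline{f(x-\bar s)}/(1+s)^n$ is bounded on $\Cp$ and has the same modulus on the axis. Thus $|\e^{-ms}f(x-\bar s)|\le|f(x+s)|$ on $\Cp$. Differentiating at $\sigma=0$ gives $\Re(f'/f)(x+\imath\omega)\ge-m/2$, which is \eqref{eq:logder}.

\emph{Step 2: good rays.} We may assume $Q_0=\prod_j(s-\zeta_j)$. Put
\[
a_j=|\Re\zeta_j|+1,\qquad W(s)=\prod_j(s+a_j-\imath\Im\zeta_j),\qquad\Theta=Q_0/W,\qquad D=\frac{q'}q-\frac{Q_0'}{Q_0}.
\]
On $\Cp$ we have $|\Theta|\le1$ and $|Q_0'/W|\le n$. By \eqref{eq:logder}, $|q'/q+m|\ge\max\{|q'/q|,m/2\}$. Hence $\Theta D/(q'/q+m)$ is analytic and bounded by $3$ on $\Cp$. On the real axis it is $O(\sigma^n\e^{-\sigma})$ as $\sigma\to\infty$, since $\Gamma$ avoids $(0,1)$. The Phragm\'en--Lindel\"of principle gives
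\begin{equation}\label{eq:gap}
|\Theta D|\le3\e^{-\sigma}\,|q'/q+m|\qquad\text{in }\Cp .
\end{equation}

Call $\omega$ \emph{good} if $|\omega-\Im\zeta_j|\ge1$ for all $j$ and $|\Theta(\sigma+\imath\omega)|\ge\e^{-\sigma/2}$ for all $\sigma\ge1$. We claim that a set of reals with mutual distances at least $1$ contains at most $72n$ points that are not good.

At most $2n$ points violate the first condition. For the second, let $\Theta_j$ be the $j$th factor of $\Theta$, and put $a=a_j$ and $y=\omega-\Im\zeta_j$. For $\sigma\ge1$,
\[
\frac1\sigma\log\frac1{|\Theta_j|}\le\frac1{2\sigma}\log\Big(1+\frac{6a\sigma}{(\sigma-\Re\zeta_j)^2+y^2}\Big)\le\frac2a\log\Big(1+\frac{3a^2}{2y^2}\Big)+\frac{3a}{a^2/4+y^2}.
\]
The first term on the right covers $\sigma\ge a/4$. The second covers $1\le\sigma\le a/4$, where $|\sigma-\Re\zeta_j|\ge a/2$. The right side decreases in $|y|$ and has integral less than $35$. Its sum over the points of the set with $|y|\ge1$ is therefore less than $35$. After summing over $j$, the total can exceed $1/2$ at no more than $70n$ of the remaining points. This proves the claim.

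For good $\omega$ we have $|Q_0'/Q_0|\le n\le m$, so \eqref{eq:gap} gives $|D|\le3\e^{-\sigma/2}(|D|+2m)$. Hence $|D|\le12m\e^{-\sigma/2}$ for $\sigma\ge4$. Integrating from $\sigma=\infty$, where $q/Q_0\to1$, we obtain
\begin{equation}\label{eq:rays}
\e^{-4n}|Q_0(s)|\le|q(s)|\le\e^{4n}|Q_0(s)|\qquad\text{for good }\omega\text{ and }\sigma\ge\sigma_0:=4+2\log\frac mn .
\end{equation}

\emph{Step 3: an upper bound on a half-plane.} Fix any $s_0=\sigma_0+\imath\omega$. Let $\eta=1/500$, and choose $\theta_\gamma\equiv\gamma P \pmod{2\pi}$ with $|\theta_\gamma|\le\eta$. The function
\[
F(x)=\Big(\frac{\sin(\eta x/n)}{\eta x/n}\Big)^n\sum_{\gamma\in\Gamma}Q_\gamma(s_0+\imath Px)\,\e^{-\gamma s_0}\e^{-\imath\theta_\gamma x}
\]
has exponential type at most $2\eta$, and $S=\sup_\R|F|$ is finite. Bernstein's inequality gives $|F^{(n)}|\le(2\eta)^nS$ on $\R$. At an integer $j$, the sum equals $q(s_0+\imath Pj)$. Also
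\[
|W(s_0+\imath Pj)|\le(1+P|j|/n)^n\,|W(s_0+n)| .
\]
By Step 2, all but $72n$ integers $j$ therefore satisfy
\[
|F(j)|\le\Lambda:=\e^{4n}(1+P/\eta)^n\,|W(s_0+n)| .
\]
Every real $x$ has $n$ such integers within distance $37n$. For interpolation at these integers, the Lebesgue function at $x$ is at most $(74n)^{n-1}/(n-1)!\le(74\e)^n$. The remainder is at most
\[
(37n)^n(2\eta)^nS/n!\le(74\e\eta)^nS\le S/2 .
\]
Thus $|q(s_0)|=|F(0)|\le S\le2(74\e)^n\Lambda$. Since $q(s)/W(s+n)$ grows at most polynomially for $\sigma\ge\sigma_0$, the Phragm\'en--Lindel\"of principle shows that
\[
\Xi(s)=C_2nL+\log|W(s+n)|-\log|q(s)|
\]
is a nonnegative harmonic function on $\sigma>\sigma_0$, for an absolute constant $C_2$.

\emph{Step 4: Harnack's inequality.} Let $x\ge\max\{\sigma_0,\Omega\}$ and $T=n+x$. Choose a good integer $\omega_*$ with $|\omega_*|\le37n$, and put $s_*=\sigma_0+T+\imath\omega_*$. By \eqref{eq:rays} and the definition of goodness,
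\[
|q(s_*)|\ge\e^{-4n-T}|W(s_*)|\ge\e^{-4n-T}2^{-n}|W(s_*+n)| .
\]
So $\Xi(s_*)\le C(nL+x)$, and Harnack's inequality gives the same bound at $\sigma_0+T$. At the real point $s=\sigma_0+x$, the half-plane versions of Harnack's inequality and of the gradient estimate give
\[
|\nabla\Xi(s)|\le\frac{\Xi(s)}{x}\le\frac{T}{x^2}\,\Xi(\sigma_0+T)\le C\,\frac{(n+x)(nL+x)}{x^2}.
\]
At this point $|(W'/W)(s+n)|\le1$. Moreover, $\Re\,(s-\lambda_j)^{-1}\ge1/(2s)\ge1/(4x)$, because $|\lambda_j|<s$. Hence \eqref{eq:logder} yields
\[
\frac N{4x}\le\frac m2+1+|\nabla\Xi(s)|,\qquad\text{so}\qquad N\le C\Big(mx+\frac{n^2L}{x}+nL\Big).
\]
Take $x=\Omega+\sigma_0+n\sqrt{L/m}$.
\end{proof}

For a realization of order $n$, scale time so that $\tau_1=1$ and take $q=\det\mathcal K$. The exponents are $\gamma=\sum_ik_i\tau_i$ with integers $k_i\ge0$ and $\sum_ik_i\le n$. So $m=\kappa n$ and $Q_0=\det(sI-A_0)$. Put $M=\lceil1000\pi n\rceil$. By Dirichlet's approximation theorem there is an integer $1\le p\le M^d$ with $\dist(p\tau_i,\mathbb Z)\le1/M$ for all $i$, and $P=2\pi p$ is admissible. Undoing the scaling, we see that a stable realization has at most
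\begin{equation}\label{eq:count}
C\big(n^{3/2}\sqrt{\kappa L}+nL+\kappa n\,(\tau_1\Omega+\log2\kappa)\big),\qquad L\le Cd\log2n,
\end{equation}
characteristic roots in $|s|\le\Omega$. If all ratios $\tau_i/\tau_1$ are rational, we may take their common denominator for $p$. Then $L$ does not depend on $n$.

\begin{theorem}[Converse to Theorem~\ref{thm:existence}]\label{thm:converse}
For every $d\ge1$ and $\beta\ge1$ there is $C>0$ with the following property. Let $d$ delays with spread $\kappa$ be given, and suppose that
\[
n\ge\max\{\kappa,2\},\qquad0<\kappa^{3/2}\tau_1\Omega\le\beta,\qquad N\ge Cn^{3/2}\kappa^{1/2}\log n .
\]
Then some nonzero $H\in\mathcal R(N,\Omega)$ satisfies $\|H-\Hred\|_\infty\ge\frac13\|H\|_\infty$ for every stable realization of order $n$. The factor $\log n$ can be omitted if all delays are integer multiples of $\tau_1$ and $\kappa\log^2(2\kappa)\le n$.
\end{theorem}

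\begin{proof}
In either case, $N$ exceeds the bound \eqref{eq:count} for suitable $C$. We show that $H_\delta$ from \eqref{eq:resonances} works for all small $\delta$. Otherwise, along a sequence $\delta\to0$, there are stable realizations $p_\delta/q_\delta$ with error less than $\|H_\delta\|_\infty/3$. Here $q_\delta=\det\mathcal K$, and $p_\delta$ is given by Cramer's rule.

These functions lie in a fixed finite-dimensional space of entire functions. Rescale each pair so that $q_\delta$ has norm one in this space. Since $|p_\delta|\le2|q_\delta|$ on $\Cp$, a subsequence converges to a pair $(p,q)$ with $q\ne0$.

Suppose that $q(\imath\omega_j)\neq0$. Then the values of $p_\delta/q_\delta$ at $\imath\omega_j$ and $\imath\omega_j+\sqrt\delta$ have the same limit. The values of $H_\delta$ at these points tend to $1$ and $0$, which contradicts the error bound. So $q$ vanishes at all $N$ points $\imath\omega_j$. By Hurwitz's theorem, $q_\delta$ has at least $N$ zeros in $|s|<\Omega$ for small $\delta$. This contradicts \eqref{eq:count}.
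\end{proof}

\subsection{Structured Realization for Tunable Delays}

If the delays may be chosen, the restriction on $\Omega$ disappears. The factor $\tau_1\Omega$ in Theorem~\ref{thm:existence} then makes the error arbitrarily small at a fixed order.

\begin{theorem}[Two free delays]\label{thm:two}
There is an absolute constant $C$ such that the following hold for $N\ge2$.
\begin{enumerate}
\item Let $H\in\mathcal R(N)$, let $\Sigma$ be an interpolation set of at most $2N$ points, and let $\epsilon>0$. There are two delays and a stable realization of order at most $C\sqrt N$ that interpolates $H$ on $\Sigma$ and satisfies $\|H-\Hred\|_\infty<\epsilon$.
\item If $(d+1)n^2+2n+d<2N$, then almost no $H\in\mathcal R(N)$ is an $\mathcal H_\infty$ limit of stable realizations of order $n$ with $d$ freely varying delays. Here the measure is Lebesgue measure on the $2N$ coefficients of $H$.
\end{enumerate}
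\end{theorem}

\begin{proof}
For the first part, apply Theorem~\ref{thm:existence} with $\beta=1$, $\kappa=\lceil\sqrt N\rceil$, and $n$ a large fixed multiple of $\kappa$. Choose $\Omega$ so large that the disc contains $\Sigma$ and the poles of $H$, and then choose $\tau_1$ small.

For the second part, let $\mathcal Y\subset\R^{2N}$ be the set of vectors $(\Hred(1),\dots,\Hred(2N))$, taken over all matrices and delays for which $\mathcal K$ is invertible at these points. It is the image of a subset of $\R^{(d+1)n^2+2n+d}$ under a map definable in the real exponential field. This structure is o-minimal \cite{Wil96}, so neither definable maps nor closures increase dimension \cite[Chapter~4]{Dri98}. Hence $\overline{\mathcal Y}$ is a null set.

The map from the coefficients of $H=\nu/\chi$, with $\chi$ monic of degree $N$, to $(H(1),\dots,H(2N))$ is a local diffeomorphism at coprime pairs. Indeed, for a vector $(\dot\nu,\dot\chi)$ in the kernel of its derivative, $\dot\nu\chi-\nu\dot\chi$ has degree less than $2N$ and $2N$ zeros. This forces $\dot\nu=\dot\chi=0$. So the preimage of $\overline{\mathcal Y}$ is a null set.
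\end{proof}

\begin{remark}
The retarded form \eqref{eq:model} is an essential part of the first statement. If algebraic equations are admitted, one can substitute $(1-\e^{-\tau s})/\tau$ for $s$ in $H$, append a low-pass filter, and apply the device of \cite{PatS73} directly. This produces a difference equation, and the stability of such equations can be destroyed by arbitrarily small changes of the delays \cite{HalV93}.
\end{remark}

The data need not come from a rational system.

\begin{corollary}\label{cor:pick}
Let $(\sigma_i,f_i)$, $i=1,\dots,M$, be data that are closed under conjugation, with distinct $\sigma_i\in\Cp$. Suppose that the Pick matrix $[(1-f_i\bar f_j)/(\sigma_i+\bar\sigma_j)]_{i,j}$ is positive definite. Then there are two delays and a stable realization of order at most $C\sqrt M$ with $\Hred(\sigma_i)=f_i$ for all $i$ and $\|\Hred\|_\infty<1$. The constant $C$ is absolute.
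\end{corollary}

\begin{proof}
For small $\epsilon>0$, the values $(1+\epsilon)(1+\epsilon\sigma_i)f_i$ still have a positive definite Pick matrix. By the Nevanlinna--Pick theorem \cite{Gar07}, they are attained by a Blaschke product $G$ of degree at most $M$. The function
\[
H(s)=\frac{G(s)+\overline{G(\bar s)}}{2(1+\epsilon)(1+\epsilon s)}
\]
lies in $\mathcal R(2M+1)$, interpolates the data, and has norm less than $1$. Apply Theorem~\ref{thm:two}.
\end{proof}

If the ratios of the delays are fixed, a higher order is necessary for every individual system.

\begin{theorem}[Fixed ratios]\label{thm:ratios}
Fix $d\ge1$ and the ratios $\tau_i/\tau_1$, and let $\tau_1>0$ vary. For $H\in\mathcal R(N)$ of degree exactly $N\ge2$, let $n(H)$ be the least $n$ such that $H$ is an $\mathcal H_\infty$ limit of stable realizations of order $n$. Then
\[
c\,N^{2/3}(\log N)^{-1/3}\le n(H)\le CN^{2/3},
\]
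where $c$ and $C$ depend only on the ratios. If the ratios are rational, in particular if $d=1$, the logarithmic factor can be omitted.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:existence} as $\tau_1\to0$. For the lower bound, we use only that stable realizations $p_j/q_j$ of order $n$ converge to $H=\nu/\chi$ uniformly on the segment $\imath[0,1]$. Write
\[
p_j=\sum_{\gamma\in\Gamma}R_{j,\gamma}(s)\e^{-\gamma t_js},\qquad q_j=\sum_{\gamma\in\Gamma}Q_{j,\gamma}(s)\e^{-\gamma t_js}.
\]
Here $t_j$ is the shortest delay, $\Gamma$ is a fixed finite set, and the polynomials have degree at most $n$. We may assume $t_j\to t_\infty\in[0,\infty]$.

Suppose that $t_\infty>0$. Normalize the joint coefficient vector and pass to limits $R_\gamma,Q_\gamma$, not all zero. On the segment, $p_j-Hq_j\to0$. If $t_\infty$ is finite, the linear independence of distinct exponentials over the rational functions gives $R_\gamma=HQ_\gamma$ for all $\gamma$. If $t_\infty=\infty$, the same follows because, by the Riemann--Lebesgue lemma,
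\[
\int_0^1|p_j-Hq_j|^2(\imath\omega)\,\dd\omega\longrightarrow\sum_{\gamma\in\Gamma}\int_0^1|R_\gamma-HQ_\gamma|^2(\imath\omega)\,\dd\omega .
\]
Thus $\chi$ divides a nonzero $Q_\gamma$, and $N\le n$.

Suppose that $t_\infty=0$. Both $p_j$ and $q_j$ solve $\prod_{\gamma}(\dd/\dd s+\gamma t_j)^{n+1}y=0$. Normalize the joint vector of their initial values at $s=0$. A subsequence then converges locally uniformly in $\mathbb C$ to a pair of polynomials $(p,q)\ne(0,0)$ with $p=Hq$. Hence $q\ne0$ and $\chi$ divides $q$. By Hurwitz's theorem, $q_j$ has at least $N$ zeros in a fixed disc for large $j$. Letting $j\to\infty$ in \eqref{eq:count} gives $N\le Cn^{3/2}\sqrt{\log2n}$, and $N\le Cn^{3/2}$ for rational ratios.
\end{proof}

\section{Examples}\label{sec:examples}

The following examples are analytic consequences of the results above.

\begin{example}[Example~\ref{ex:resonances} continued]
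Fix any set of delays and any $\Omega$. By Theorem~\ref{thm:existence}, order $O(N^{2/3})$ captures $H_\delta$ with relative error $O(\e^{-cN^{2/3}})$, uniformly in the frequencies and for arbitrarily light damping. By the proof of Theorem~\ref{thm:converse}, a stable model of order less than $cN^{2/3}(\log N)^{-1/3}$ has relative error at least $1/3$ once $\delta$ is small. Two delays $\tau$ and $\lceil\sqrt N\rceil\tau$, with $\tau$ small, reduce the required order to $O(\sqrt N)$.
\end{example}

\begin{example}[Hankel singular values]
Let $G$ be a stable, strictly proper scalar system of large order with Hankel singular values $\varsigma_1>\varsigma_2>\cdots$. Every delay-free model of order $n$ has error at least $\varsigma_{n+1}$, and balanced truncation to order $N$ has error at most $2\sum_{j>N}\varsigma_j$ \cite{Ant05}. Apply Theorem~\ref{thm:two} to the truncation with $N=\lfloor cn^2\rfloor$. For every $\epsilon>0$ we obtain a stable two-delay model of order $n$ with error at most
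\[
\epsilon+2\sum_{j>cn^2}\varsigma_j .
\]
If $\varsigma_j=\theta^j$ with $0<\theta<1$, this is $O(\theta^{cn^2})$, against at least $\theta^{n+1}$ without delays.
\end{example}

\begin{example}[Dropping stability]
The exponent $2/3$ is caused by stability. Let $H=\nu/\chi\in\mathcal R(N)$ have degree $N$, put $r=\lceil\sqrt N\rceil$, and use the trees $U=\{w_1^k:k\le r\}$ and $V=\{z^j:j\le r\}$. The products $z\mu\mu'$ span $(s+1)^{-r-1}$ times the solution space of $\prod_{k=0}^r(\dd/\dd s+k)^{r+1}y=0$. Hence the first $N+1$ Taylor coefficients at $0$ can be prescribed. This remains true when $w_1$ is replaced by $w_1/(1+\epsilon s)$ with a fixed small $\epsilon$. Choose combinations, with coefficients bounded as $\tau\to0$, such that
\[
1+F_\chi(s)=\tau^N\chi(s/\tau)+O(s^{N+1}),\qquad F_\nu(s)=\tau^N\nu(s/\tau)+O(s^{N+1}).
\]
Then
\[
\frac{F_\nu(\tau s)}{1+F_\chi(\tau s)}=\frac{\nu(s)+O(\tau)}{\chi(s)+O(\tau)}
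\]
has a single-delay realization of order $3r+1$ and converges to $H$ on every bounded frequency band. The lower bound in Theorem~\ref{thm:ratios} used only convergence on a band. For large $N$, these realizations are therefore unstable for all small $\tau$.
\end{example}

\section{Conclusion}

For scalar systems with poles in a disc of radius $O(\kappa^{-3/2}/\tau_1)$, and for a fixed number of delays, a stable realization of order $n\ge C\kappa$ can capture about $n^{3/2}\kappa^{1/2}$ arbitrary poles. Two tunable delays make the count quadratic in $n$, which is the order of magnitude of the free parameters identified in \cite{SchUBG18}. They do so while giving exact interpolation, stability, and an $\mathcal H_\infty$ error bound together.

In general, our upper and lower bounds differ by a logarithmic factor. The order counts equations, and it does not measure the storage needed for the delayed signals. We also have no useful bounds on the size or sensitivity of the matrix entries, and we have not tested the construction in floating-point arithmetic. Whether the same orders can be reached with well-conditioned matrices remains open.

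\end{document}
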